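# Characterizing Accuracy in Fully Connected Gossip Networks by Tracing One Packet

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the accuracy of a fully connected gossip network that tracks a binary continuous-time Markov chain (CTMC) through Poisson pushes and Poisson gossip, both independent of the source. Using stochastic hybrid systems (SHS), Tekez, Bastopcu, and Gezici showed that the steady-state average accuracy is determined by a $2\times2$ linear system fed by a matrix recursion. We give a short, elementary proof of this theorem for every positive push rate and every gossip rate. We first observe that the freshest packet in a set of nodes is a sample of the source, delayed by an amount independent of the source. We then average the two-state transition probability over this delay. This reduces the matrix recursion to a scalar one and proves that the steady-state limits exist. Finally, we apply the same observation to irreducible $M$-state sources and to the fraction of nodes that are both fresh and accurate, for which we correct the earlier formula.**

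***Index Terms*—gossip networks, information accuracy, age of information, Markov sources, time reversal**

## I. Introduction

Sensors and vehicles that relay a changing status to one another must act on copies of it that may be out of date. The *age of information* (AoI) measures how old such a copy is [1]. For a Markov source, an old copy may still be right and a recent one may be wrong, which has prompted metrics that also account for content [2].

For gossip networks in which each node keeps the fresher of two packets, Yates [3] computed the average age by an SHS recursion over growing sets of nodes. The same method gives the probability of holding the current version [4]. The closest work to ours is that of Tekez, Bastopcu, and Gezici [5], who study the probability of holding the current *state* of a CTMC. Their main result [5, Theorem 1] characterizes this probability for a binary source. Its derivation follows the source, the accuracies, and the version ages jointly, and applies the SHS balance identity to four families of test functions. The shortest route we know, indicated in [5, Remark 1] and followed in [6, Section III], needs two of these families. It still rests on the SHS identity, takes stationarity as given, and ends in a coupled matrix recursion. Unlike our argument, that of [6] also covers push rates that depend on the source state.

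Our proof combines two existing ideas. The first is to read the transmissions backward in time, as Maranzatto and Michelen [7] did to identify the age with a first passage time. Maranzatto and Ulukus [8] used that identification, with conditioning on the first transmission, to obtain age moments without SHS. Recursions for the transform of the age, of the kind in (3) below, appear in [9], [10]. These works concern age and not content. The second idea comes from single-link monitoring, where Inoue and Takine [11] express accuracy for a Markov source through the distribution of an independent age. We prove what we need from both lines of work.

The contributions of this paper are as follows. $(i)$ We prove [5, Theorem 1], together with the recursion that feeds it, from the memorylessness of Poisson processes and the transition probabilities of a two-state chain. The proof needs no generator, test function, or stationary distribution for the network. $(ii)$ The same few lines establish convergence from any initial state and solve the equations in terms of one scalar sequence. A scalar recursion is given in [5] only for symmetric sources. $(iii)$ We recover the $M$-state equations of [5] without a second method. $(iv)$ We recover the recursion in [5, Theorem 2] and correct the formula that accompanies it. All results assume a fully connected network, a positive push rate, and Poisson transmissions independent of the source.

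## II. System Model and Problem Formulation

We use the model of [5]. The source $Q(t)$ is an irreducible CTMC on $\{1,\dots,M\}$, $M\ge2$, with generator $\mathbf Q=(q_{ij})$ and stationary distribution $\boldsymbol\pi$. Each of its jumps increases its version number $V_0(t)$ by one. Each of $n\ge2$ nodes stores a packet $(V_j(t),S_j(t))$, consisting of a version and a content.

Transmissions occur at the points of Poisson processes that are independent of each other and of the source:

- The source *pushes* to each node at rate $\mu=\lambda_s/n>0$. The node then stores $(V_0(t),Q(t))$.
- Each node *gossips* to each other node at rate $\lambda/(n-1)\ge0$. The receiver keeps the packet with the larger version.

An initial state is any one in which no node is ahead of the source and equal versions carry equal contents, the source's packet included. The dynamics preserve both properties. Hence every nonempty set $A$ of nodes has a well-defined *freshest packet*, the one of largest version. We denote its content by $R_A(t)$.

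For $|A|=k$, the *freshness-based accuracy* and the *average accuracy* are

$$
F_A(t)=\mathbb 1_{\{R_A(t)=Q(t)\}},\qquad C_A(t)=\frac1k\sum_{j\in A}F_{\{j\}}(t). \tag{1}
$$

Our goal is to find their mode-tagged limits

$$
f_k^{(m)}=\lim_{t\to\infty}\mathbb E\big[F_A(t)\mathbb 1_{\{Q(t)=m\}}\big],\qquad
c_k^{(m)}=\lim_{t\to\infty}\mathbb E\big[C_A(t)\mathbb 1_{\{Q(t)=m\}}\big], \tag{2}
$$

and the total $c_k=\sum_m c_k^{(m)}$.

A set of $k$ nodes receives pushes at rate $\alpha_k$ and gossip from outside at rate $\beta_k$, where

$$
\alpha_k=k\mu,\qquad \beta_k=\frac{k(n-k)\lambda}{n-1},\qquad \rho_k=\alpha_k+\beta_k .
$$

In particular, $\alpha_1=\mu$, $\beta_1=\lambda$, and $\beta_n=0$. Terms multiplied by $\beta_n$ are read as zero.

## III. The Binary Information Source

For $M=2$, put $s=q_{12}+q_{21}$, so that $\boldsymbol\pi=[q_{21},\,q_{12}]^T/s$. Recall that $\mathbb P(Q(t)=m)\to\pi_m$, and that the chain started outside state $m$ is in state $m$ after time $u$ with probability $\pi_m(1-e^{-su})$.

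### A. Characterization of the Freshest Packet

We first find where the freshest packet came from. This step holds for every $M$.

**Lemma 1.** *Fix $t>0$ and a set $A$ of $k$ nodes. There is a finite random delay $T$, independent of the source, such that on $\{T<t\}$ the freshest packet of $A$ at time $t$ is $(V_0(t-T),Q(t-T))$. The law of $T$ depends on $(A,t)$ only through $k$, and $L_k(z)=\mathbb E[e^{-zT}]$ satisfies*

$$
(z+\rho_k)\,L_k(z)=\alpha_k+\beta_kL_{k+1}(z),\qquad z\ge0. \tag{3}
$$

*Proof.* Extend the Poisson processes to negative times, solely to make $T$ always defined. Read the transmissions backward from $t$ while keeping a set $B$, initially $A$. On meeting gossip from a node $i\notin B$ into $B$, add $i$ to $B$. On meeting a push into $B$, stop, and call its time $t-T$. The delay $T$ is a function of the Poisson processes alone, so it is independent of the source.

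The freshest packet of $B$ just after gossip from $i$ into $B$ is the freshest packet of $B\cup\{i\}$ just before it. The other events passed over are source jumps, gossip within $B$, and transmissions to nodes outside $B$. None of these changes the freshest packet of $B$. Thus, on $\{T<t\}$, the freshest packet of the current $B$ is the same throughout the reading. Just after the push at $t-T$, it is the source's packet.

Read backward, the transmissions are again independent Poisson processes. The first step therefore takes an exponential time of rate $\rho_k$. Independently of that time, the reading stops with probability $\alpha_k/\rho_k$, and otherwise starts afresh with $k+1$ nodes. Since $\beta_n=0$, it stops within $n-k+1$ steps. Hence $T$ is finite, its law depends only on $k$, and

$$
L_k(z)=\frac{\alpha_k+\beta_kL_{k+1}(z)}{\rho_k}\cdot\frac{\rho_k}{z+\rho_k}. \qquad\blacksquare
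$$

### B. Characterization of the Average Accuracy

Let $\mathbf 1=[1,1]^T$, $\mathbf f_k=[f_k^{(1)},f_k^{(2)}]^T$, and

$$
W_k=\begin{bmatrix}q_{12}+\rho_k&q_{21}\\ q_{12}&q_{21}+\rho_k\end{bmatrix},\qquad
\mathbf v_k=\begin{bmatrix}q_{21}\pi_2+\alpha_k\pi_1\\ q_{12}\pi_1+\alpha_k\pi_2\end{bmatrix}.
$$

The following statement contains [5, Theorem 1] and the recursion used there to compute $\mathbf f_2$.

**Theorem 1.** *Let $M=2$, $\lambda_s>0$, and $\lambda\ge0$. The limits in (2) exist and depend neither on the initial state nor on the choice of the $k$ nodes. The vector $\mathbf c=[c_k^{(1)},c_k^{(2)}]^T$ is the same for all $k$, and it is the unique solution of*

$$
\begin{bmatrix}q_{12}+\mu+\lambda&q_{21}\\ q_{12}&q_{21}+\mu+\lambda\end{bmatrix}\mathbf c
=\begin{bmatrix}q_{21}\pi_2+\mu\pi_1\\ q_{12}\pi_1+\mu\pi_2\end{bmatrix}+\lambda\mathbf f_2 . \tag{4}
$$

*In particular, $c_k=c:=\mathbf 1^T\mathbf c$ for $k=1,\dots,n$. The vectors $\mathbf f_k$ are the unique solution of*

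$$
W_k\mathbf f_k=\mathbf v_k+\beta_k\mathbf f_{k+1},\qquad k=1,\dots,n. \tag{5}
$$

*Proof.* By Lemma 1, given $T=u<t$, the event $\{Q(t)=m,\ R_A(t)\ne m\}$ has probability

$$
\mathbb P\big(Q(t-u)\ne m\big)\,\pi_m(1-e^{-su}).
$$

As $t\to\infty$, this tends to $\pi_1\pi_2(1-e^{-su})$ for both values of $m$. The law of $T$ does not depend on $t$, and $\mathbb P(T\ge t)\to0$. Bounded convergence therefore shows that $\mathbf f_k$ exists and that

$$
\mathbf f_k=\boldsymbol\pi-\varepsilon_k\mathbf 1,\qquad \varepsilon_k=\pi_1\pi_2\big(1-L_k(s)\big). \tag{6}
$$

By (1), $c_k^{(m)}$ exists and equals $f_1^{(m)}$ for every $k$. That is, $\mathbf c=\mathbf f_1$.

It remains to substitute. Put $\phi=s\pi_1\pi_2=q_{12}\pi_1=q_{21}\pi_2$. At $z=s$, (3) becomes $(s+\rho_k)\varepsilon_k=\phi+\beta_k\varepsilon_{k+1}$. Since $W_k\boldsymbol\pi=\mathbf v_k+\beta_k\boldsymbol\pi+\phi\mathbf 1$ and $W_k\mathbf 1=(s+\rho_k)\mathbf 1$, we get

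$$
W_k\mathbf f_k=\mathbf v_k+\beta_k\boldsymbol\pi+\phi\mathbf 1-(\phi+\beta_k\varepsilon_{k+1})\mathbf 1=\mathbf v_k+\beta_k\mathbf f_{k+1}.
$$

This is (5), and its case $k=1$ is (4). Uniqueness follows from $\det W_k=\rho_k(\rho_k+s)>0$. $\blacksquare$

The proof of the main theorem is now complete. We next record the explicit solution, which also settles the four regimes of [5, Corollaries 1–4].

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$
c=\pi_1^2+\pi_2^2+2\pi_1\pi_2L_1(s),\qquad
L_1(s)=\sum_{j=1}^n\frac{\alpha_j}{s+\rho_j}\prod_{i=1}^{j-1}\frac{\beta_i}{s+\rho_i}. \tag{7}
$$

*With the other parameters fixed, $L_1(s)$ tends to $1$ as $\lambda_s\to\infty$, to $0$ as $\lambda_s\to0$, to $\lambda_s/(s+\lambda_s)$ as $\lambda\to\infty$, and to $\mu/(s+\mu)$ as $\lambda\to0$.*

*Proof.* Sum the entries of (6) at $k=1$, iterate (3), and take each limit term by term. $\blacksquare$

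Intuitively, a binary CTMC redraws its state from $\boldsymbol\pi$ at rate $s$, and $L_k(s)$ is the probability that no redraw occurs during the delay. Without a redraw, the packet and the source agree. With one, they are independent. Accordingly, (6) reads $f_k^{(m)}=L_k(s)\pi_m+(1-L_k(s))\pi_m^2$, where the weight $L_k(s)$ is the binary freshness of [4] for a source that updates at rate $s$.

## IV. The General Multi-State Information Source

For larger $M$, only the transition probabilities change. Let $T_k$ have the law in Lemma 1, and let $D=\operatorname{diag}(\boldsymbol\pi)$.

**Theorem 2.** *In the model of Section II, for every set $A$ of $k$ nodes, the limits $\Pi_k(r,q)=\lim_{t\to\infty}\mathbb P(R_A(t)=r,\,Q(t)=q)$ exist and form the matrix $\Pi_k=D\,\mathbb E[e^{T_k\mathbf Q}]$. These matrices are the unique solution of*

$$
\Pi_k(\rho_kI-\mathbf Q)=\alpha_kD+\beta_k\Pi_{k+1},\qquad k=1,\dots,n. \tag{8}
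$$

*Moreover, $f_k^{(m)}=\Pi_k(m,m)$ and $c_k=\operatorname{tr}\Pi_1$.*

*Proof.* Given $T=u<t$, the probability in question is $\mathbb P(Q(t-u)=r)\,(e^{u\mathbf Q})_{rq}$. Bounded convergence gives the formula for $\Pi_k$.

If $\tau$ is exponential with rate $\rho_k>0$, then $\mathbb E[e^{\tau\mathbf Q}]=\rho_k(\rho_kI-\mathbf Q)^{-1}$. Splitting off the first step of the backward reading, as in Lemma 1, gives

$$
\mathbb E[e^{T_k\mathbf Q}]=\big(\alpha_kI+\beta_k\mathbb E[e^{T_{k+1}\mathbf Q}]\big)(\rho_kI-\mathbf Q)^{-1}.
$$

This proves (8), and the invertibility of $\rho_kI-\mathbf Q$ gives uniqueness. The last claims follow from (1) and (2). $\blacksquare$

Written entry by entry, (8) is the stationary equation solved in [5, Algorithm 1]. Also, row $r$ of $\Pi_1$ sums to $\pi_r$, because $e^{u\mathbf Q}$ is stochastic. Hence the expected number of nodes of $A$ holding content $r$ tends to $k\pi_r$, which is [5, Lemma 1].

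## V. Information Accuracy Due to Freshness

We now separate the nodes that hold the current version, which we call *fresh*, from those that are accurate because the source has returned to an earlier state. Let $\nu_m=-q_{mm}$.

**Theorem 3.** *In the model of Section II, let $A$ be a set of $k$ nodes. The probability that $Q(t)=m$ and $A$ contains a fresh node tends to*

$$
g_k^{(m)}=\pi_mL_k(\nu_m)=\frac{\alpha_k\pi_m+\beta_kg_{k+1}^{(m)}}{\nu_m+\rho_k}. \tag{9}
$$

*The expected fraction of nodes of $A$ that are fresh and accurate tends to $\sum_m g_1^{(m)}$, for every $k$.*

*Proof.* By Lemma 1, given $T=u<t$, the event occurs exactly when the source stays in state $m$ throughout $[t-u,t]$. This has probability $\mathbb P(Q(t-u)=m)\,e^{-\nu_mu}$. Bounded convergence and (3) give (9). A fresh node is always accurate, so the last claim follows by averaging the case $k=1$ over the nodes of $A$. $\blacksquare$

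**Remark 1.** The recursion in (9) agrees with [5, Theorem 2]. That theorem, however, gives the fresh and accurate fraction as $\sum_m c_k^{(m)}g_k^{(m)}$, which does not hold as stated. Already at $k=1$ it is strictly too small, since $c_1^{(m)}\le\pi_m<1$ and $g_1^{(m)}>0$. No accuracy factor is needed, because freshness implies accuracy. This does not affect [5, Theorem 1].

## VI. A Numerical Example

Take $q_{12}=1/4$, $q_{21}=3/4$, $n=3$, $\lambda_s=3$, and $\lambda=1$. Then $s=1$, and (3) gives $L_3(1)=3/4$, $L_2(1)=11/16$, and $L_1(1)=9/16$. By (6),

$$
\mathbf c=\tfrac1{256}[171,\ 43]^T,\qquad \mathbf f_2=\tfrac1{256}[177,\ 49]^T,
$$

and both sides of (4) equal $\tfrac1{256}[417,\ 161]^T$. The average accuracy is $107/128\approx0.836$. By Theorem 3, fresh nodes account for about $0.792$ of this value and stale nodes for about $0.044$.

## VII. Conclusion and Future Work

We reproved the accuracy theorem of [5] by tracing the freshest packet back to the push that produced it. The network enters only through the resulting delay, and the source only through its transition probabilities over that delay. The same lemma handles multi-state sources and the split between fresh and stale nodes. The argument relies on the delay being independent of the source, and extending it to the state-dependent push rates of [6] is left for future work.
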